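# Convergence and Stalling: The Complexity of Iterative Proportional Fitting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iterative proportional fitting (IPF) is the classical method for fitting a log-linear model to $K$ marginals. In optimal transport it is known as the multi-marginal Sinkhorn algorithm. We ask whether its iteration count is polynomial in $K$, the inverse accuracy and the size of the optimal potentials, and we show that it is not. After $n$ cyclic sweeps, the worst-case likelihood gap is $n^{-\Theta(1/K)}$, up to factors polynomial in $K$. In random order the exponent has order $1/\sqrt K$, up to a factor $\sqrt{\log K}$. The upper bounds hold on arbitrary measurable spaces. The lower bounds hold on small explicit tables, on which gradient ascent has gap $O(K^2/n)$.

## 1 Introduction

Many learning problems ask for the distribution that is closest to a prior and has prescribed marginals. Examples include the adjustment of contingency tables [7], maximum likelihood for graphical models [23], and entropic optimal transport with two or more marginals [2, 6, 12]. The standard algorithm is IPF, which visits the marginals in turn and rescales the current distribution so that the visited marginal becomes exact.

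With two marginals the speed of IPF is well understood. With more, a basic question has remained unanswered.

0. **Is IPF fast whenever the solution is simple?** Suppose the solution is obtained from the prior by potentials of total size $B$. Does IPF come within $\epsilon$ of the optimal likelihood in $\mathrm{poly}(K,B,1/\epsilon)$ steps? The same question for AdaBoost was posed by Schapire [20] and answered affirmatively in [19].

Two further questions accompany it.

1. **Dimension-free rates.** Is there any rate that depends only on $K$ and $B$, and not on the state space or on the conditioning of the constraints?
2. **The order of the updates.** How much is gained by visiting the marginals at random?

We answer all three. For $B\le1$, large $K$ and $\epsilon\le K^{-22}$, the worst-case iteration counts are as follows.

| Training rule | Upper bound | Lower bound |
|---|---|---|
| Cyclic IPF | $\epsilon^{-O(K)}$ | $\epsilon^{-\Omega(K)}$ |
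| Random IPF | $\epsilon^{-O(\sqrt K)}$ | $\epsilon^{-\Omega(\sqrt{K/\log K})}$ |

In particular, cyclic IPF needs exponentially many sweeps on a table of polynomial size whose prior is everywhere within a factor $6/5$ of the solution. Gradient ascent solves both families of hard instances in $O(K^2/\epsilon)$ iterations.

Section 2 sets up the problem and Section 3 states the results. The proofs are collected in Section 4, and Section 5 lists what remains open.

Notation: $\mathbb E$ and $\|\cdot\|$ are the expectation and the $L^2$ norm under the solution $P$, while $\mathbf E$ averages over the random choices of an algorithm. We write $t^\pm=\max(\pm t,0)$ and $\psi(t)=e^t-1-t$. Logarithms are natural.

### 1.1 Related works

- **Two marginals.** The dual gap of Sinkhorn's algorithm is $O(1/n)$ for bounded costs [9] and for large classes of unbounded costs [11]. The relative entropy of the marginals is $O(1/n)$ whenever the optimal value is finite [16].

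- **Several marginals.** On finite spaces IPF converges [5], and error bounds give asymptotically linear rates with instance-dependent constants [18]. Explicit rates are known for bounded costs, where the prior is comparable to a product measure [4, 17]. This excludes structural zeros and overlapping marginals. For general constraints, recent work proves convergence under additional assumptions [14, 21]. We know of no earlier rate in terms of $K$ and $B$ alone for $K\ge3$.

- **Barriers for scaling.** Franks and Reichenbach [10] construct three-way arrays whose accurate solutions all have exponentially large potentials. Our instances have small optimal potentials, and it is the algorithm that moves away from them.

- **Coordinate descent.** The standard $O(1/n)$ bounds for cyclic block methods depend on the radius of the initial sublevel set [1, 13]. Sun and Ye [22] prove a polynomial gap between cyclic and random order on quadratics. We show that, for exact block minimization, this radius cannot be replaced by the initial distance to a solution.

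- **Techniques.** Comparing the error with the accumulated step length goes back to Jones [15]. Lemma 4.2 adapts the recursion of DeVore and Temlyakov [8], and a related recursion appears in [19]. Proposition 3.6 uses the standard Lyapunov argument for convex descent [3], which Yang and E [24] apply to gradient flow on this likelihood with kernel potentials.

## 2 Iterative Proportional Fitting

### 2.1 Distribution representation

Let $\pi_1,\dots,\pi_K$, with $K\ge2$, be measurable maps on an arbitrary measurable space, and let $\mathcal F_i=\sigma(\pi_i)$. The $i$-th marginal of a measure is its image under $\pi_i$. The maps may be single coordinates of a table, overlapping cliques, or any other statistics.

The input is a prior $Q_0$ and the $K$ marginals of a distribution $P$. We assume that

$$Q_0=q_0P,\qquad q_0=\exp\Big(\sum_{i=1}^K\varphi_i\Big),\qquad B:=\sum_{i=1}^K\|\varphi_i\|<\infty,$$

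where each potential $\varphi_i$ is $\mathcal F_i$-measurable. Any $P'$ with the same marginals satisfies $KL(P'\|Q_0)=KL(P'\|P)+KL(P\|Q_0)$. Thus $P$ is the solution of the fitting problem.

### 2.2 Training objective

For a model $Q\propto e^{\sum_iV_i}Q_0$ with $\mathcal F_i$-measurable $V_i$, the log-likelihood is

$$\sum_i\mathbb E[V_i]-\log\int e^{\sum_iV_i}\,dQ_0 .$$

This is also the dual objective of entropic transport. If $Q=qP$, the gap to the maximum is

$$D(q)=KL(P\|Q)=-\mathbb E[\log q]=\mathbb E[\psi(\log q)].$$

In particular, $D(q_0)\le B$.

### 2.3 Training rule

An *update* of marginal $i$ multiplies $Q$ by the ratio of the target marginal to the current marginal:

$$q\leftarrow q\,/\,\mathbb E[q\mid\mathcal F_i].$$

This maximizes the likelihood over $V_i$. We consider three orders.

- **Cyclic.** An iteration is a sweep through $i=1,\dots,K$.
- **Random.** An iteration is one update, with $i$ drawn uniformly and independently.
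- **Greedy.** An iteration is the update that decreases $D$ the most.

In each case $D_n$ denotes the gap after $n$ iterations. It is nonincreasing in $n$.

## 3 Training Dynamics

### 3.1 Convergence rates

**Theorem 3.1 (Dimension-free rates).** For every instance and every $n\ge1$, cyclic IPF satisfies

$$D_n\le2(B+B^2)\,n^{-1/(12K+1)}.$$

Random and greedy IPF satisfy

$$\mathbf E D_n\le2(B+B^2)\,n^{-1/(24\sqrt K+1)}.$$

The main obstacle is that the marginal ratios need not stay bounded. The likelihood gain of an update controls, in $L^2$, how far a potential falls, but not how far it rises. The next lemma needs only the negative parts of the potentials.

**Lemma 3.2.** Let $q=\exp(\sum_i\theta_i)$ be a probability density, with each $\theta_i$ integrable and $\mathcal F_i$-measurable. Let $q^{(i)}\ge0$ satisfy $\mathbb E[q^{(i)}\mid\mathcal F_i]=1$. Suppose that any two of the functions $\sqrt q,\sqrt{q^{(1)}},\dots,\sqrt{q^{(K)}}$ differ pointwise by at most a function $\Gamma$. Then

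$$D(q)\le4\|\Gamma\|\sum_i\|\theta_i^-\|+24\|\Gamma\|^2 .$$

### 3.2 Stalling

The decay of the exponents with $K$ cannot be avoided. Below, $K_0$ is an absolute constant.

**Theorem 3.3 (Cyclic order).** For all $K\ge K_0$ and $n\ge1$, there is an instance on $O(K\log 2n)$ points with $\sum_i\|\varphi_i\|_\infty\le1$ and $5/6\le q_0\le7/6$, on which cyclic IPF satisfies

$$D_n\ge K^{-11}\,n^{-200/K}.$$

Its weights are rational numbers with $O(\log Kn)$ bits.

Taking $n=2^K$ gives a $K$-way table with $O(K^2)$ nonzero entries whose gap is still $\Omega(K^{-11})$ after $2^K$ sweeps.

**Theorem 3.4 (Random order).** For all $K\ge K_0$ and $n\ge1$, there is an instance on $O(\log2n)$ points with $B\le1$, $\sum_i\|\varphi_i\|_\infty\le3K$ and $q_0\le2$, on which random IPF satisfies, with probability at least $1/2$,

$$D_n\ge K^{-4}\,n^{-300\sqrt{(\log K)/K}}.$$

Solving the three theorems for $n$ gives the table in the introduction.

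**Corollary 3.5.** Let $K\ge K_0$ and $\epsilon\le K^{-22}$. Over instances with $B\le1$, the worst-case number of iterations needed to reach $\mathbf ED_n\le\epsilon$ is $\epsilon^{-\Theta(K)}$ in cyclic order. In random order it lies between $\epsilon^{-\Omega(\sqrt{K/\log K})}$ and $\epsilon^{-O(\sqrt K)}$.

Both constructions use the same principle. A point of target mass $\mu$ that is underweighted by a factor $e^{-w}$, with $w$ large, contributes about $\mu w$ to the gap. We arrange such points in levels, so that repairing one level damages the next, which has about half the mass and almost twice the depth $w$. Each level multiplies the elapsed time by a constant but removes only a small fraction of the gap.

**Remark 1 (Coordinate descent).** In Theorem 3.3, take the values of the $V_i$ on the cells of $\pi_i$ as coordinates. The negative log-likelihood is then convex and $K$-smooth, and it has a minimizer within Euclidean distance $\sqrt K$ of the starting point. Hence cyclic exact block minimization admits no iteration bound that is polynomial in the dimension, the smoothness, the initial distance and $1/\epsilon$.

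### 3.3 Gradient ascent

The hard instances are easy for a method that also computes $K$ marginals per iteration. Keep $q$ unnormalized and iterate

$$q\leftarrow q\,\exp\Big(-\eta\sum_i\big(\mathbb E[q\mid\mathcal F_i]-1\big)\Big),\qquad\eta=\frac1{2K^2}.\tag{1}$$

**Proposition 3.6.** If $q_0\le2$, then after $n$ iterations of (1), $D(q/\mathbb E[q])\le K^2B^2/n$.

## 4 Proofs

### 4.1 Proof of the Convergence Rates

**Lemma 4.1.** Let $q$ be a probability density with $D(q)<\infty$. Put $v=\log\mathbb E[q\mid\mathcal F_i]$, $q'=qe^{-v}$ and $\delta=D(q)-D(q')$. Then $v$ is integrable, and

$$\|v^+\|\le\sqrt{2\delta},\qquad\|\sqrt q-\sqrt{q'}\|\le\sqrt\delta .$$

*Proof.* Integrability follows from $\mathbb E[\log q\mid\mathcal F_i]\le v\le e^v$. Since $\mathbb E[e^v]=1$, we have $\delta=-\mathbb E[v]=\mathbb E[\psi(v)]$. The first bound follows from $\psi(v)\ge(v^+)^2/2$.

Since $\mathbb E[q'\mid\mathcal F_i]=1$, we have $\|\sqrt q-\sqrt{q'}\|^2=\mathbb E[(e^{v/2}-1)^2]$. The second bound follows from $\psi(v)-(e^{v/2}-1)^2=2\psi(v/2)\ge0$. ∎

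*Proof of Lemma 3.2.* Let $m=\min(q,q^{(1)},\dots,q^{(K)})$, so that $0\le q^{(i)}-m\le2\Gamma\sqrt{q^{(i)}}$. The measures $q^{(i)}P$ and $P$ agree on $\mathcal F_i$. Hence $m\theta_i$ is integrable, and

$$\mathbb E[(m-1)\theta_i]=\mathbb E[(m-q^{(i)})\theta_i]\le2\,\mathbb E\big[\Gamma\sqrt{q^{(i)}}\,\theta_i^-\big]\le2\|\Gamma\|\|\theta_i^-\|.$$

After summing over $i$, it suffices to prove the pointwise inequality

$$(m-1)\log q\ge\tfrac12\psi(\log q)-12\Gamma^2 .$$

Write $s=\sqrt q$ and consider three cases.

- If $s\le1$, then $(m-1)\log q\ge(q-1)\log q\ge\psi(\log q)$.
- If $s>1$ and $\Gamma\le(s-1)/2$, then $\sqrt m\ge(s+1)/2$, so $m-1\ge(q-1)/4$. Now use $t(e^t-1)\ge2\psi(t)$ for $t\ge0$.
- If $s>1$ and $\Gamma>(s-1)/2$, then $\psi(\log q)\le2(s-1)^2\le8\Gamma^2$. Also $1-m\le2(1-\sqrt m)\le2\Gamma$ and $0<\log q\le2(s-1)\le4\Gamma$. Thus $(m-1)\log q\ge-8\Gamma^2$, which suffices. ∎

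**Lemma 4.2.** Let $(d_n)_{n\ge0}$ be nonnegative and nonincreasing. Put $\ell_n=\sqrt{d_{n-1}-d_n}$ and $A_n=A_0+\sum_{m=1}^n\ell_m$, with $A_0>0$. Suppose that $\kappa\ge1$ and $d_n\le\kappa\ell_nA_{n-1}$ for all $n\ge1$. Then

$$d_n^{2\kappa+1}\le d_0^{2\kappa}\,\frac{\kappa A_0^2}{2n}.$$

*Proof.* By Bernoulli's inequality,

$$d_{n-1}=d_n+\ell_n^2\ge d_n\Big(1+\frac{\ell_n}{\kappa A_{n-1}}\Big)\ge d_n\Big(\frac{A_n}{A_{n-1}}\Big)^{1/\kappa}.$$

Hence $d_n^{2\kappa}A_n^2\le d_0^{2\kappa}A_0^2$. Also $A_m^2-A_{m-1}^2\ge2\ell_mA_{m-1}\ge2d_m/\kappa$, so $A_n^2\ge2nd_n/\kappa$. The claim follows by combining these two bounds. ∎

*Proof of Theorem 3.1.* We may assume $B>0$. Apply the notation of Lemma 4.2 to $d_n=\mathbf ED_n$, with $A_0=B+8\sqrt{KD_0}$. Note that $\ell_n\le\sqrt{D_0}$.

Each iterate has the form $q=\exp(\sum_i\theta_i)$. Initially $\theta_i=\varphi_i$, and an update subtracts $v$ from one $\theta_i$. Lemma 4.1 gives

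$$\sum_i\|\theta_i^-\|\le B+\sum_{\text{past updates}}\sqrt{2\delta}.\tag{2}$$

*Cyclic order.* Let $q^{(0)},\dots,q^{(K)}=q$ be the iterates of sweep $n$, and take

$$\Gamma=\sum_i\big|\sqrt{q^{(i)}}-\sqrt{q^{(i-1)}}\big|.$$

By Cauchy–Schwarz, the sum of $\sqrt\delta$ over sweep $m$ is at most $\sqrt K\ell_m$. In particular $\|\Gamma\|\le\sqrt K\ell_n$. Lemma 3.2 and (2) give

$$d_n\le4\sqrt K\ell_n\Big(B+\sqrt{2K}\sum_{m\le n}\ell_m\Big)+24K\ell_n^2\le6K\ell_nA_{n-1}.$$

*Random or greedy order.* Let $q$ be the iterate after $n-1$ updates. Let $q^{(i)}$ be the result of updating marginal $i$, with gain $\delta_i$. Take $\Gamma=2\max_i|\sqrt{q^{(i)}}-\sqrt q|$, so that $\|\Gamma\|^2\le4\sum_i\delta_i$.

The conditional expected gain of the next update is at least $K^{-1}\sum_i\delta_i$. Hence $\mathbf E\|\Gamma\|^2\le4K\ell_n^2$. Take expectations in Lemma 3.2, use Cauchy–Schwarz, and apply Minkowski's inequality to (2):

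$$d_n\le d_{n-1}\le8\sqrt K\ell_n\Big(B+\sqrt2\sum_{m<n}\ell_m\Big)+96K\ell_n^2\le12\sqrt K\ell_nA_{n-1}.$$

*Conclusion.* Lemma 4.2 applies with $\kappa=6K$ and $\kappa=12\sqrt K$, respectively. With $\beta=B+B^2$, we have $D_0\le\beta$ and $A_0^2\le81K\beta$. Therefore $d_n\le\beta\,(41\kappa K/n)^{1/(2\kappa+1)}$. In both cases $41\kappa K\le2^{2\kappa+1}$. ∎

### 4.2 Proof of Stalling in Cyclic Order

In this subsection and the next, $K$ exceeds a sufficiently large absolute constant, and $O(\cdot)$ hides only absolute constants.

The space is finite, so a marginal is a partition. We let $P$ and $Q$ be unnormalized, with a common total weight $Z$. An update multiplies $Q$ on each cell $C$ by $P(C)/Q(C)$, and

$$D=\frac1Z\sum_xP(x)\,\psi(\log q(x)),\qquad q=Q/P.\tag{3}$$

Every term in (3) is nonnegative.

**The instance.** Let $r=\lfloor K/8\rfloor$, $J=\lceil\log2n\rceil$ and $M=r^5$. For each level $0\le j\le J$ and each $1\le a\le r$, there is a *particle* $x_{j,a}$, a *partner* $y_{j,a}$ and an *anchor* $b_{j,a}$. For $0\le j<J$ there is a *hub* $g_j$. The target weights are

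$$P(x_{j,a})=\alpha_j,\qquad P(y_{j,a})=\mu_j,\qquad P(b_{j,a})=P(g_j)=M_j,$$

where

$$(\alpha_0,\mu_0,M_0)=(r,\ r,\ rM/20),\qquad(\alpha_j,\mu_j,M_j)=(2^{-j}/r,\ 2^{-j},\ M)\quad(j\ge1).$$

Thus $Z\le Jr^7$.

A sweep has two *phases* of $4r$ updates each. The remaining $K-8r$ partitions repeat the last one and have no effect. Hubs of even index are active in the first phase, and hubs of odd index in the second. The $t$-th partition of a phase is defined as follows.

- The cell of an active hub $g_j$ consists of the hub, the *donors* $x_{j,a}$ with $a\le t\le3r-a$, and the *receivers* $x_{j+1,a}$ with $r+a\le t\le4r-a$.
- If a particle is in a hub cell, its partner and its anchor form a cell.
- Otherwise the particle is *at home*. It forms a cell with its partner, and its anchor is a singleton.
- Inactive hubs are singletons.

The prior agrees with $P$ except that $Q_0(x_{0,a})=7r/6$ and $Q_0(y_{0,a})=5r/6$. Two potentials represent it. With $h=\log(7/5)$:

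- $\varphi_r$ equals $h$ on the cell $\{g_0,x_{0,1},\dots,x_{0,r}\}$.
- $\varphi_{4r}$ equals $-h$ on $\{g_0\}$ and $\log(5/6)$ on each pair $\{x_{0,a},y_{0,a}\}$.

All other values are zero, so $\sum_i\|\varphi_i\|_\infty=2h<1$.

**The state between phases.** Initially, and after every phase, each hub, each anchor and each pair $\{x_{j,a},y_{j,a}\}$ has its target weight. The state is then described by the numbers

$$w_{j,a}=\log q(x_{j,a})-\log q(y_{j,a}).$$

Write $E=Q-P$ for the excess. Between phases, $-\alpha_j\le E(x_{j,a})\le\mu_j$. More precisely,

$$E(x_{0,a})=r\tanh\frac{w_{0,a}}2,\qquad \mu_j-E(x_{j,a})=Q(y_{j,a})=\mu_j\,\frac{r+1}{r+e^{w_{j,a}}}\quad(j\ge1).\tag{4}$$

**Lemma 4.3.** Let $f_j=\min_aE(x_{j,a})$ at the start of a phase. If level $j$ donates in this phase, then

$$\Delta w_{j,a}\ge-\frac{(r+1)\mu_{j+1}+3\mu_j}{M_j}.\tag{5}$$

If it receives, then

$$\Delta w_{j,a}\ge\frac{rf_{j-1}-\mu_{j-1}}{M_{j-1}}-\frac{3\mu_j}M.\tag{6}$$

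If it does neither, then $w_{j,a}$ is unchanged.

*Proof.* We first bound the fluctuations within a phase. As long as every particle weighs at most $2(\alpha_j+\mu_j)\le4r$, each hub is within $8r^2$ of its target after each update. The next multiplier on its cell is then $1+O(r^{-3})$, and at most $4r$ such multipliers have product $1+O(r^{-2})\le2$.

By induction, the bound on the particles therefore persists throughout the phase. While a particle of level $j$ is at a hub, its excess differs from its value at the start of the phase by $O(r^{-2})\mu_j$.

Updates at home do not change $w_{j,a}$. When the particle leaves home, its partner is multiplied by

$$\frac{M_j+\mu_j}{M_j+Q(y_{j,a})}\le e^{\mu_j/M_j},$$

and the partner then stays fixed until the particle returns. So $\Delta w_{j,a}\ge\log\lambda-\mu_j/M_j$, where $\lambda$ is the product of the multipliers applied to $x=x_{j,a}$ at the hub.

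Let $S$ consist of that hub and $x_{j,1},\dots,x_{j,a-1}$. All of $S$ is in the hub cell before $x$ arrives and throughout its stay. Hence $Q(S)$ is also multiplied by $\lambda$. The hub cell has zero total excess just before $x$ arrives, and again after the last update of its stay. Denote the excess at these two times by $E$ and $E'$.

For a donor, the cell is $S$ at the first time. At the second time it consists of $S$, $x$ and all the receivers. Thus

$$\lambda=\frac{P(S)-E'(x)-\sum_{c}E'(x_{j+1,c})}{P(S)} .$$

Since $P(S)\ge M_j$, we get $\log\lambda\ge-(1+O(r^{-2}))(\mu_j+r\mu_{j+1})/M_j$. This gives (5).

For a receiver, the cell consists of $S$ and all the donors at the first time. At the second time it is $S\cup\{x\}$. Thus

$$\lambda=\frac{P(S)-E'(x)}{P(S)-\sum_cE(x_{j-1,c})},\qquad\log\lambda\ge\frac{\sum_cE(x_{j-1,c})}{P(S)}-\frac{2\mu_j}M .$$

The sum is at least $rf_{j-1}-O(r^{-1})\mu_{j-1}$. Since $|f_{j-1}|\le\mu_{j-1}$ and $P(S)=(1+O(r^{-3}))M_{j-1}$, this gives (6). ∎

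Define

$$\Lambda=2\log r,\quad\rho=\frac{4r}{r+21},\quad\sigma_j=\frac{2^{-j-1}}M,\quad L_j=\frac{4\Lambda M\,2^j}r,\quad T_j=\rho^j+4L_j .$$

**Lemma 4.4.** Let $1\le j\le J$, and let $s$ be an integer in $[L_j,T_j]$. At the start of sweep $s$ and after each of its two phases, for every $a$,

$$w_{j,a}\ge\Lambda+r\sigma_j\min(s-L_j,\ T_j-s).$$

*Proof.* Call a level $j\ge1$ *charged* in a sweep if all its $w_{j,a}$ are at least $\Lambda$ at these three times. By (4), a charged level has $f_j\ge(1-1/r)\mu_j$. Charged or not, it has $f_j\ge-\mu_j/r$.

By (5), a level $j\ge1$ loses at most $(r+7)\sigma_j$ when it donates. By (6), a level $j\ge2$ changes by at least $-14\sigma_j$ when it receives. If level $j-1$ is charged, this improves to $(4r-14)\sigma_j$.

Initially $w_{j,a}=0$ for $j\ge1$. So for $j\ge2$, at the three times of sweep $s$,

$$w_{j,a}\ge\sigma_j\big(4rN-(r+21)s\big),\tag{7}$$

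where $N$ counts the sweeps before $s$ in which level $j-1$ was charged.

For $j=1$ and $s\le T_1$, inequality (7) holds with $N=s-1$. Indeed, level $0$ starts at $h>1/3$ and, by (5), loses at most $80/M$ per sweep. Since $T_1\le40\Lambda M/r$, it stays above $1/6$ during these sweeps. Thus $f_0\ge r/13$ by (4). By (6), level $1$ then gains at least $(80r/13-86)\sigma_1\ge4r\sigma_1$ whenever it receives.

We now argue by induction on $j$. Put $s'=s$ if $j=1$, and $s'=\min(s,T_{j-1})$ otherwise. In both cases $N\ge s'-L_{j-1}-2$. Moreover,

$$4r(L_{j-1}+2)+\Lambda/\sigma_j=\tfrac52rL_j+8r\le(3r-21)L_j .$$

Hence (7) gives

$$(w_{j,a}-\Lambda)/\sigma_j\ge4rs'-(r+21)s-(3r-21)L_j .$$

If $s'=s$, the right side equals $(3r-21)(s-L_j)\ge r(s-L_j)$. If $s'=T_{j-1}$, it is at least

$$(r+21)\big(\rho^j+\tfrac54\rho L_j-s\big)\ge r(T_j-s),$$

because $\rho\ge16/5$. ∎

*Proof of Theorem 3.3.* Let $s=\lceil T_J/2\rceil$. Both $s-L_J$ and $T_J-s$ are at least $\rho^J/2$, and $s\ge\rho^J/2\ge n$. At the end of sweep $s$, (4) and Lemma 4.4 give

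$$\psi(\log q(y_{J,a}))\ge w_{J,a}-\log(r+1)-1\ge w_{J,a}-\Lambda\ge r\sigma_J\rho^J/2 .$$

Keep only these $r$ points in (3). Using $\rho/4\ge e^{-21/r}$ and $J\le re^{J/r}$, we obtain

$$D_n\ge D_s\ge\frac{r^2(\rho/4)^J}{4MZ}\ge\frac{e^{-21J/r}}{4Jr^{10}}\ge\frac{e^{-22J/r}}{4r^{11}} .$$

Finally, $J\le\log n+2$ and $K/9\le r\le K/8$. Therefore $D_n\ge K^{-11}n^{-200/K}$. ∎

### 4.3 Proof of Stalling in Random Order

The previous construction depends on the order in which particles arrive and leave. Here we use a different device: a rarely updated constraint that lets a potential move quickly in one direction and only slowly in the other.

**The instance.** Let

$$\tau=25\sqrt{(\log K)/K},\qquad J=\lfloor2\log n\rfloor+2,\qquad\mu_j=\Big(\frac{1-3\tau}2\Big)^j .$$

The points and their target weights are:

- $y_{j,1}$ and $y_{j,2}$, each of weight $\mu_j$, for $1\le j\le J$;
- $g_j$, of weight $\mu_j$, for $1\le j<J$;
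- $z_j$, of weight $\tau\mu_j$, for $0\le j<J$;
- one point $\omega$ of weight $K^4$.

Thus $Z\le2K^4$. There are four partitions, with the following *small cells*:

- $\Pi_a$, for $a=1,2$, has the cells $\{y_{j,a},g_j\}$ for $1\le j<J$.
- $\Pi_3$ has the cells $\{g_j,z_j,y_{j+1,1},y_{j+1,2}\}$ for $0\le j<J$, with $g_0$ omitted.
- $\Pi_4$ has the cells $\{z_j\}$.

Each partition has one further cell, containing $\omega$ and all remaining points.

In the list of $K$ marginals, $\Pi_4$ occurs once, and $\Pi_1,\Pi_2,\Pi_3$ occur as equally often as possible. So $\Pi_4$ is drawn with probability $1/K$, and each of the others with probability at least $1/4$. (On a larger space, appending an independent fair coin to each $\pi_i$ makes the marginals distinct without changing the gaps.)

Let $\tilde q=q/q(\omega)$ and $\tilde Q=\tilde qP$. All iterates have the form

$$\log\tilde q(y_{j,a})=u_{j,a}-c_{j-1},\qquad\log\tilde q(g_j)=u_{j,1}+u_{j,2}-c_j,\qquad\log\tilde q(z_j)=d_j-c_j,$$

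with $u_{J,a}=0$. An update by $\Pi_a$ with $a\le2$ changes only the $u_{j,a}$. An update by $\Pi_3$ changes only the $c_j$, and an update by $\Pi_4$ changes only the $d_j$.

The prior has $c_0=d_0=K$ and all other parameters zero. Normalization gives $1\le q_0(\omega)\le1+O(K^{-4})$. The potentials are therefore this constant's logarithm and the values $\pm K$ on two cells of probability at most $K^{-4}$. The stated bounds on $B$, on $\sum_i\|\varphi_i\|_\infty$ and on $q_0$ follow.

Call $y_{j,a}$ *deep* when $u_{j,a}\le c_{j-1}-\log K$.

**Lemma 4.5.** The following hold for every sequence of updates.

1. At all times $c_j\ge d_j-\log K$ for $0\le j<J$, and $c_j\ge u_{j,1}+u_{j,2}-1$ for $1\le j<J$.
2. A $\Pi_4$-update lowers $d_j$ by at most $\log K$ and leaves $d_j\ge c_j-1$.
3. For $a=1,2$ and $1\le j<J$, a $\Pi_a$-update changes $u_{j,a}$ by at least $-2$. If $y_{j,a}$ is deep, the change is at least $-3/K$. If in addition the preceding update was $\Pi_3$, the change is at least $\tau-3/K$.

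*Proof.* We have $ZD_0=-\sum_xP(x)\log q_0(x)\le K$. By (3) and monotonicity, $\psi(\log q(\omega))\le K^{-3}$ at all times. So $\gamma^{-1}\le q(\omega)\le\gamma$, where $\gamma=e^{1/K}$.

An update thus brings the $\tilde Q$-weight of each small cell within a factor $\gamma$ of its target, and it leaves $\tilde Q$ unchanged elsewhere. Consequently, at all times,

$$\tilde Q(g_j)\le2\gamma\mu_j,\qquad\tilde Q(z_j)\le2\gamma\mu_j,\qquad\tilde Q(y_{j,a})\le2\gamma\mu_{j-1}\le5\mu_j .$$

The first two bounds give part 1, and in fact $d_j-c_j\le\log(2\gamma/\tau)\le\log K-1$. A $\Pi_4$-update leaves $|d_j-c_j|\le1/K$, which gives part 2.

A $\Pi_a$-update multiplies $e^{u_{j,a}}$ by at least

$$\frac{2\mu_j}{\gamma\,\big(\tilde Q(g_j)+\tilde Q(y_{j,a})\big)} .$$

This is always at least $e^{-2}$. If $y_{j,a}$ is deep, then $\tilde Q(y_{j,a})\le\mu_j/K$, and the ratio is at least $\gamma^{-3}$. Directly after $\Pi_3$ we also have $\tilde Q(g_j)\le2(1-\tau)\gamma\mu_j$, and the ratio is at least $e^\tau\gamma^{-3}$. ∎

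*Proof of Theorem 3.4.* Define

$$W_j=K\big(2(1-2\tau)\big)^{j-1},\qquad T_j=\lceil40W_j/\tau\rceil,\qquad t_1=0,\qquad t_{j+1}=t_j+2T_j .$$

Since $W_{j+1}\ge\frac32W_j$, we have $t_{j+1}\le250W_j/\tau$. The choice of $\tau$ then gives

$$\frac{2t_{j+1}}K\log K\le\tau W_j,\qquad2\log K+2+\frac{3t_{j+1}}K\le\tau W_j-1.\tag{8}$$

Consider the following events, for $1\le j<J$.

- (a) At most $2t_{j+1}/K$ of the first $t_{j+1}$ updates are $\Pi_4$.
- (b) Among the updates in $(t_j,t_j+T_j]$, each of the consecutive patterns $\Pi_3\Pi_1$ and $\Pi_3\Pi_2$ occurs at least $T_j/20$ times.
- (c) Some update in $(t_j+T_j,t_{j+1}]$ is $\Pi_4$.

The counts in (a) and (c) are binomial. Each count in (b) has mean at least $(T_j-1)/16$ and variance at most $3T_j$. By Chebyshev's inequality, the total failure probability is $O(\sum_jK/T_j)=O(\tau)\le1/2$. Assume from now on that all these events occur.

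We claim that $d_{j-1}(t_j)\ge W_j$ for $1\le j\le J$, where the argument denotes the number of updates made. This holds for $j=1$. Suppose that it holds for some $j<J$.

By (a), (8) and Lemma 4.5, the decreases of $d_{j-1}$ up to time $t_{j+1}$ total at most $\tau W_j$. Therefore

$$d_{j-1}\ge-\tau W_j\ \text{ on }[0,t_{j+1}],\qquad d_{j-1}\ge(1-\tau)W_j\ \text{ on }[t_j,t_{j+1}].$$

Fix $a\in\{1,2\}$ and $t\le t_{j+1}$. If $s\le t$ is the last time at which $y_{j,a}$ is not deep, then $u_{j,a}(s)\ge d_{j-1}(s)-2\log K$. Lemma 4.5 and (8) give

$$u_{j,a}(t)\ge d_{j-1}(s)-2\log K-2-3t/K\ge d_{j-1}(s)-\tau W_j+1.\tag{9}$$

If there is no such $s$, then $u_{j,a}(t)\ge-3t/K$. In either case $u_{j,a}(t_j)\ge-2\tau W_j$.

Now let $t\in[t_j+T_j,t_{j+1}]$. If $y_{j,a}$ fails to be deep at some time in $[t_j,t]$, then (9) gives

$$u_{j,a}(t)\ge(1-2\tau)W_j+1 .$$

If it is deep throughout, then (b) gives $u_{j,a}(t)\ge-2\tau W_j+\tau T_j/20-3t/K\ge(2-3\tau)W_j$, which is larger.

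By part 1 of Lemma 4.5, $c_j\ge W_{j+1}+1$ throughout $[t_j+T_j,t_{j+1}]$. The last $\Pi_4$-update provided by (c) leaves $d_j\ge W_{j+1}$, and $d_j$ does not change again through time $t_{j+1}$. This proves the claim.

At time $t_J$ we have $c_{J-1}\ge W_J-\log K$ and $u_{J,a}=0$. Hence $\psi(\log q(y_{J,a}))\ge W_J/2$ for both values of $a$. Also $t_J\ge W_J\ge e^{(J-1)/2}\ge n$. By (3),

$$D_n\ge D_{t_J}\ge\frac{\mu_JW_J}Z\ge\frac{e^{-6\tau(J-1)}}{6K^3}\ge K^{-4}n^{-12\tau}.\qquad∎$$

### 4.4 Proof for Gradient Ascent

*Proof of Proposition 3.6.* Write $q=\exp(\sum_i\theta_i)$, $m_i=\mathbb E[q\mid\mathcal F_i]$ and $G_i=m_i-1$. Iteration (1) is $\theta'=\theta-\eta G$ in the Hilbert space $\bigoplus_iL^2(\mathcal F_i,P)$. Let $F(\theta)=\mathbb E[\psi(\log q)]$. Since $\log t\le t-1$, we have $D(q/\mathbb E[q])\le F(\theta)$.

Because every $G_j\ge-1$, one iteration gives $m_i'\le m_ie^{\eta(K-m_i)}$. The right side is increasing in $m_i$ on $[0,K]$, so $m_i\le K$ at every iteration.

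Along the segment from $\theta$ to $\theta'$, the density is at most $e^{\eta K}q\le2q$. The second derivative of $F$ along this segment is therefore at most

$$2\eta^2\,\mathbb E\Big[q\Big(\sum_iG_i\Big)^2\Big]\le2\eta^2K\sum_i\mathbb E[m_iG_i^2]\le\eta\|G\|^2 .$$

It follows that $F(\theta')\le F(\theta)-\eta\|G\|^2/2$.

The inequality $\psi(t)\le t(e^t-1)$ gives $F(\theta)\le\langle G,\theta\rangle$. Hence

$$\|\theta'\|^2=\|\theta\|^2-2\eta\langle G,\theta\rangle+\eta^2\|G\|^2\le\|\theta\|^2-2\eta F(\theta').$$

Summing over $n$ iterations and using the monotonicity of $F$ yields $F\le B^2/(2\eta n)=K^2B^2/n$. ∎

## 5 Discussion

The results support three conclusions.

- IPF has a dimension-free rate for every fixed number of marginals. It requires neither bounded costs nor a product structure.
- A short distance to the solution does not make IPF efficient. The updates can move the error to points of ever smaller mass, where it takes ever longer to remove.
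- Random order improves the worst-case complexity by a superpolynomial factor but does not make it polynomial. Gradient ascent avoids the problem because its distance to the solution never increases.

Several questions remain.

- **Greedy order.** We prove only an upper bound for it. It may have an exponent independent of $K$.
- **Sharp exponents.** The constants, including $K_0$, are large and have not been optimized. The exact exponent for small $K$, such as $K=3$, is open, and so is the need for the factor $\sqrt{\log K}$ in random order.
- **Restricted models and other errors.** Our lower bounds concern the likelihood gap and use tables with structural zeros. They do not cover total variation, or pairwise graphical models started from the uniform distribution.
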